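# Fully Bayesian Inference in Moment Restriction Models with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study constructs a proper prior for moment restriction models with serially dependent observations. The prior is a constrained Dirichlet process on blocks of observations. It does not depend on the sample size, and it is carried by stationary ergodic processes that satisfy the restrictions exactly. We assume that the data have no ties and are strongly mixing at a sufficiently fast polynomial rate, and that the moment function has enough moments and a nonsingular long-run variance. Under a prior mass condition that allows weak and partial identification, the posterior merges in total variation with that of the blockwise Bayesian empirical likelihood, up to an explicit determinant in the prior. Under strong identification, it satisfies the Bernstein–von Mises (BvM) theorem with the variance of efficient time series GMM. The base measure gives blocks of length $k$ a probability of order $k^{s-1}\rho^k$, and these results hold for every $s>0$. For every $s\le0$, the BvM theorem fails even for the mean of a normal random sample.

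**Keywords:** Bernstein–von Mises theorem; Blockwise empirical likelihood; Dirichlet process; Long-run variance; Weak identification

## 1 Introduction

Many econometric models consist of restrictions $\mathbb E[m_\theta(X_t)]=0$ on a stationary time series. This is the setting for which Hansen (1982) developed GMM. The restrictions leave both the marginal distribution and the serial dependence unspecified, so the nuisance parameter is the law of an entire process.

There are two routes to a posterior for $\theta$. The first inserts a quasi-likelihood into the Bayes rule. Kim (2002) and Chernozhukov and Hong (2003) used the GMM criterion, Lazar (2003) studied the Bayesian empirical likelihood (BEL), and Schennach (2005) derived an exponentially tilted variant. The second route puts a prior on the distribution of the data. Examples include Chamberlain and Imbens (2003), Kitamura and Otsu (2011), Bornn et al. (2019), Florens and Simoni (2021), Walker (2024), and Li et al. (2026). Sueishi (2024) proposed to justify the first route by its asymptotic equivalence with the second. His comparison concerns a random sample, a bounded moment function, and a strongly identified parameter.

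These semiparametric methods all treat the observations as independent. For time series, one can build a quasi-likelihood from an estimated long-run variance (Newey and West 1987) or from the blockwise empirical likelihood of Kitamura (1997). Both require a bandwidth that changes with the sample size, and it has not been clear that any prior leads to the resulting inference. Andrews and Mikusheva (2022) justified the GMM quasi-posterior in a Gaussian limit experiment whose covariance is known. Priors on spectral densities, such as those of Rousseau et al. (2012), are combined with a Gaussian likelihood. To our knowledge, no BvM theorem is available for a nonparametric prior on the stationary processes that satisfy general moment restrictions.

This study gives such a prior. We form a process by concatenating independent blocks of random length, which makes the restrictions linear in the distribution of a block. We then give that distribution a Dirichlet process prior constrained by the restrictions. Its base measure gives length $k$ a probability of order $k^{s-1}\rho^k$. We obtain three results.

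First, for a sample without ties, the posterior is an explicit mixture over the ways of cutting the sample into blocks. If $s>0$, the average block has length $n^{1/(s+1)+o(1)}$. A growing bandwidth therefore follows from the Bayes rule with a fixed prior.

Second, suppose that $s>0$ and that mixing, moment, and prior mass conditions hold. Then the posterior merges with the blockwise BEL posterior, up to a determinant in the prior. It is also consistent for the finite-dimensional distributions of the process and for the long-run variance. The true process need not be Markov or regenerative. The moment function may be unbounded and discontinuous, and identification may be weak or partial. Under strong identification, we obtain the BvM theorem with the efficient GMM variance.

Third, the condition $s>0$ is sharp. For every $s\le0$, the BvM theorem fails in the normal location problem.

Several ingredients come from earlier work. Goldwater et al. (2009) used a Dirichlet process on strings to segment transcribed speech. Kessler et al. (2015) and Bornn et al. (2019) constrained nonparametric priors through finite-dimensional functionals. Transform methods for Dirichlet means go back to Cifarelli and Regazzini (1990). Regeneration blocks of Markov chains were used for the bootstrap by Bertail and Clémençon (2006) and for the empirical likelihood by Harari-Kermadec (2011).

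Section 2 defines the model and the prior, and Section 3 explains the argument informally. Section 4 derives the posterior. Sections 5 and 6 give the limits of the BEL and of the semiparametric posterior. Section 7 concludes. All proofs are in the Appendix.

## 2 Model

Let $X_1,\dots,X_n$ be observations on a strictly stationary process with law $P$ and values in a Polish space $\mathcal X$. Let $\Theta\subset\mathbb R^p$ be a Borel set, let $m:\mathcal X\times\Theta\to\mathbb R^l$ be measurable, and put $\mu_\theta=\mathbb E[m_\theta(X_t)]$. We write $\eta f=\int f\,d\eta$. The symbol $\asymp$ means that a ratio is bounded above and away from zero. The letters $C$ and $c$ denote positive constants that are free of $n$ and $\theta$ and may change between occurrences.

Sueishi (2024) parametrized the model for a random sample by projecting a distribution onto the restrictions in Kullback–Leibler divergence. That projection degenerates for processes. Suppose that the mean of $m_\theta$ under a stationary law $P'$ is a negative multiple of $\mu_\theta$. Then some mixture $(1-\epsilon)P+\epsilon P'$ satisfies the restrictions at $\theta$. The divergence of $P$ from this mixture is at most $-\log(1-\epsilon)$ for every sample size. Thus, the divergence per observation vanishes even at false values of $\theta$.

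We use a different formulation. A *block* is an element $w=(x_1,\dots,x_k)$ of $\mathcal W=\bigcup_{k\ge1}\mathcal X^k$. Put

$$\Lambda(w)=k,\qquad M_\theta(w)=\sum_{t=1}^k m_\theta(x_t).$$

Let $\eta$ be a distribution on $\mathcal W$ with $\eta\Lambda<\infty$. Draw a block from the length-biased law $\Lambda\,d\eta/\eta\Lambda$, start at a uniformly chosen position in it, and append independent blocks drawn from $\eta$. This gives a stationary ergodic regenerative process, whose law we denote by $P_\eta$ (see Asmussen 2003, Chapter VI). The mean of $m_\theta(X_t)$ under $P_\eta$ is $\eta M_\theta/\eta\Lambda$. Hence, the restrictions become

$$\eta M_\theta=0. \tag{2.1}$$

Let $\nu$ be a measure on $\mathcal W$ with total mass $a$. Under $\nu/a$, the length of a block has probability function $h$, and its entries are independent with distribution $H$. Fix $q>2$.

**Assumption 2.1**

*(i) $H$ is nonatomic, and $h(k)\asymp k^{s-1}\rho^k$ for some $s\in\mathbb R$ and $\rho\in(0,1)$.*

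*(ii) $\sup_\theta H\|m_\theta\|^q<\infty$, and $H(e'm_\theta>0)>0$ for every $\theta$ and every unit vector $e$.*

*(iii) $\inf_\theta\inf_{\|e\|=1}\nu(|e'M_\theta|\ge\epsilon)>l$ for some $\epsilon>0$.*

These conditions do not involve $P$. The geometric distribution satisfies (i) with $s=1$. Condition (iii) implies $a>l$. Given (ii), it holds for all large $a$ if the eigenvalues of $H(m_\theta m_\theta')$ are bounded away from zero.

Let $\beta$ be $\nu$ plus finitely many unit point masses. Let $\gamma_\beta$ be the gamma process with shape measure $\beta$. Its normalization is a Dirichlet process that is independent of its total mass (Ferguson 1973). Define

$$\varphi_{\theta,\beta}(t)=\exp\Big(-\int\log(1-\mathrm it'M_\theta)\,d\beta\Big),\qquad g_\theta(\beta)=\frac1{(2\pi)^l}\int_{\mathbb R^l}\varphi_{\theta,\beta}(t)\,dt .$$

These are the characteristic function of $\gamma_\beta M_\theta$ and its density at zero.

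To impose (2.1), we modify the urn of Blackwell and MacQueen (1973). When the urn has content $\beta$, draw a block $w$ from

$$\frac{g_\theta(\beta+\delta_w)}{(\beta(\mathcal W)-l)\,g_\theta(\beta)}\,\beta(dw), \tag{2.2}$$

and replace $\beta$ by $\beta+\delta_w$.

**Proposition 2.1**

*Under Assumption 2.1, we have $0<g_\theta(\beta)\le C$ for all $\theta$ and $\beta$, and (2.2) is a probability measure. The draws from the urn started at $\beta$ are exchangeable. Their de Finetti measure $D_{\theta,\beta}$ is carried by the distributions $\eta$ with $\eta\Lambda<\infty$ and $\eta M_\theta=0$.*

One can think of $D_{\theta,\nu}$ as the Dirichlet process conditioned on the null event (2.1). Given a probability density $\pi$ on $\Theta$, our prior is

$$\Pi(d\theta,d\eta)\propto\pi(\theta)\,g_\theta(\nu)\,(\eta\Lambda)\,D_{\theta,\nu}(d\eta)\,d\theta, \tag{2.3}$$

and the data have law $P_\eta$ given $(\theta,\eta)$. The factor $\eta\Lambda$ offsets the length bias of the first block.

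The marginal prior density of $\theta$ is proportional to $\pi(\theta)\int\Lambda(w)g_\theta(\nu+\delta_w)\,\nu(dw)$. The integral is positive and bounded, so the prior is proper. If $\Theta$ is compact and $m_\theta$ is continuous in $\theta$, the integral is also continuous, and any marginal prior density can be obtained by choosing $\pi$.

## 3 Overview

This section is informal. Let $h$ be geometric, and ignore the incomplete blocks at the two ends of the sample.

The boundaries between blocks are not observed. If the sample has no ties, all of its blocks must be distinct. A Dirichlet process produces $N$ distinct values with probability roughly $a^N/N!$, which favors a small $N$. The number of ways to cut the sample is $\binom{n-1}{N-1}$, which favors a large $N$. The two effects balance when $N$ is of order $\sqrt n$. Given $N$, the cuts are uniformly distributed, so the block lengths resemble those in the stationary bootstrap of Politis and Romano (1994).

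Given the cuts, the blocks receive independent standard exponential weights $\xi_j$, as in the Bayesian bootstrap of Rubin (1981). Let $Y_j$ be the sum of $n^{-1/2}m_\theta(X_t)$ over block $j$. The likelihood of $\theta$ is approximately proportional to the density of $\sum_j\xi_jY_j$ at zero. Given the data, this sum has mean

$$Z_n(\theta)=\frac1{\sqrt n}\sum_{t=1}^nm_\theta(X_t)$$

and variance $\sum_jY_jY_j'$. When $\mu_\theta$ is small, the latter is a subseries estimator (Carlstein 1986) of the long-run variance

$$\Omega_\theta=\sum_{k=-\infty}^\infty\operatorname{Cov}(m_\theta(X_0),m_\theta(X_k)).$$

We therefore expect the likelihood to be proportional to $\phi_{\Omega_\theta}(Z_n(\theta))$, where $\phi_\Omega$ is the $N(0,\Omega)$ density. The blockwise empirical likelihood has the same approximation, without the determinant.

## 4 Posterior Distribution

We now account for the ends of the sample. A *partition* $\tau=(k_1,\dots,k_N)$ cuts the sample into consecutive segments of lengths $k_j\ge1$. For $1<j<N$, let the block $W_j$ be the $j$th segment. Put

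$$c_N=\frac{a^N}{(a-l)(a-l+1)\cdots(a-l+N-1)}.$$

A *configuration* consists of a partition and a completion of its ends. There are two types.

* **Open.** The block $W_1$ consists of $v_1\ge0$ unobserved entries followed by the first segment. The block $W_N$ consists of the last segment followed by $v_2\ge0$ unobserved entries. The weight is $c_Nh(v_1+k_1)h(k_N+v_2)\prod_{1<j<N}h(k_j)$. If $N=1$, the single block is extended at both ends, and the weight is $c_1h(v_1+n+v_2)$.
* **Closed** ($N\ge2$). The blocks $W_1$ and $W_N$ coincide. They consist of the last segment, $v\ge0$ unobserved entries, and the first segment, in this order. The weight is $a^{-1}c_Nh(k_N+v+k_1)\prod_{1<j<N}h(k_j)$.

Under the law $P^*$, a configuration is chosen with probability proportional to its weight, and its unobserved entries are drawn independently from $H$. This law depends on neither the data nor $\theta$. We write $\mathbb E^*$ for its expectation and put $\beta_n=\nu+\sum_{j=1}^N\delta_{W_j}$.

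**Theorem 4.1**

*Let Assumption 2.1 hold. On the set of samples without ties, a version of the posterior under (2.3) is*

$$\Pi_n(d\theta,d\eta)\propto\pi(\theta)\,\mathbb E^*\big[g_\theta(\beta_n)D_{\theta,\beta_n}(d\eta)\big]\,d\theta. \tag{4.1}$$

*In particular, the marginal posterior $\Pi_n^\Theta$ has density proportional to $\pi(\theta)L_n(\theta)$, where $L_n(\theta)=\mathbb E^*[g_\theta(\beta_n)]$.*

We use this version throughout. It is almost surely unique if the law of the sample is dominated by $H^n$. Domination fails when $X_t$ is formed by stacking lags. In that case, (4.1) is the only version that is continuous in the data, provided that $m_\theta$ is continuous in $x$ and $H$ has full support.

**Theorem 4.2**

*Let Assumption 2.1 hold with $s>0$. There is a constant $C$ such that, for all $\epsilon>0$ and $K>0$,*

$$P^*\Big(N\le Cn^{s/(s+1)}\ \text{ and }\ \max_jk_j\le n^{1/(s+1)+\epsilon}\Big)=1-O(n^{-K}).$$

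Hence, the average block length is $n^{1/(s+1)+o(1)}$. The choice $s=2$ gives the exponent $1/3$, which is familiar from block bootstrap variance estimation (Hall et al. 1995).

## 5 Bayesian Empirical Likelihood

We call a partition *$\delta$-regular* if $N\le n^{1-\delta}$ and $\max_jk_j\le n^{1-\delta}$, where $0<\delta\le1/2$. Blocks of length about $n^\kappa$ qualify for a suitable $\delta$ whenever $0<\kappa<1$. For a nonrandom partition, let $Y_j(\theta)$ be the sum of $n^{-1/2}m_\theta(X_t)$ over segment $j$. The empirical likelihood ratio of Kitamura (1997) with nonoverlapping blocks is

$$R_n(\theta)=\max\Big\{\prod_{j=1}^NNp_j:\ p_j\ge0,\ \sum_jp_j=1,\ \sum_jp_jY_j(\theta)=0\Big\},$$

where the maximum of the empty set is zero. Let $\Pi^{EL}_{n,\pi}$ have density proportional to $\pi R_n$. Let $\Pi^{G}_{n,\pi}$ have density proportional to $\pi e^{-Q_n/2}$, where

$$Q_n(\theta)=Z_n(\theta)'\Omega_\theta^{-1}Z_n(\theta).$$

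To cover weak identification, we allow $P$ to depend on $n$. The constants below must not depend on $n$. Let $\alpha(k)$ be the strong mixing coefficients of the process.

**Assumption 5.1**

*(i) $\Pr(X_1=X_t)=0$ for all $t>1$.*

*(ii) $\sup_\theta\mathbb E\|m_\theta(X_t)\|^r\le C$ for some $r>q$.*

*(iii) $\alpha(k)\le Ck^{-A}$ for some $A>\max\{(l+q)/2,\ qr/(2(r-q))\}$.*

*(iv) The eigenvalues of $\Omega_\theta$ are at least $c$ for all $\theta$.*

Condition (i) is needed only to identify (4.1) as the posterior. Condition (iii) holds for geometrically mixing processes. No continuity in $\theta$ is required.

Let $b_n(\theta)=\sqrt n\|\mu_\theta\|$.

**Assumption 5.2**

*There are constants $0\le d<q$ and $C$ such that, for all large $n$,*

$$\int(1+b_n(\theta))^{-d}\pi(\theta)\,d\theta\le C\int1\{b_n(\theta)\le C\}\,\pi(\theta)\,d\theta .$$

This requires enough prior mass where the restrictions hold up to sampling error. For example, let $\Theta$ be a box on which $\pi\asymp1$, and let $\theta=(\theta_1,\theta_2)$ with $\dim\theta_1<q$. Suppose that, for some $\theta_{1,0}$ in the range of $\theta_1$,

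$$c\|\theta_1-\theta_{1,0}\|-Cn^{-1/2}\le\|\mu_\theta\|\le C\|\theta_1-\theta_{1,0}\|+Cn^{-1/2}.$$

For $\dim\theta_1<d<q$, both sides in Assumption 5.2 are then of order $n^{-\dim\theta_1/2}$. Here $\theta_2$ may be unidentified, or weakly identified in the sense of Stock and Wright (2000). Either component may be absent.

Define $\tilde\pi(\theta)\propto\pi(\theta)(\det\Omega_\theta)^{-1/2}$.

**Theorem 5.1**

*Let Assumptions 5.1 and 5.2 hold, and let the partitions defining $R_n$ be $\delta$-regular for a fixed $\delta$. Then*

$$\|\Pi^{EL}_{n,\pi}-\Pi^G_{n,\pi}\|_{TV}\xrightarrow{P}0 .$$

*The same holds with $\tilde\pi$ in place of $\pi$.*

The local quadratic approximation behind this theorem is due to Kitamura (1997). We need it in an integrated form that does not rely on identification.

## 6 Semiparametric Bayesian Method

We now state the main result. In this section, $R_n$ is always defined as in Theorem 5.1. For $\eta$ satisfying (2.1), put

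$$\Omega_\theta(\eta)=\eta(M_\theta M_\theta')/\eta\Lambda .$$

This is the variance in the central limit theorem for $Z_n(\theta)$ under $P_\eta$.

**Theorem 6.1**

*Let Assumption 2.1 hold with $s>0$, and let Assumptions 5.1 and 5.2 hold.*

*(i) We have*

$$\|\Pi_n^\Theta-\Pi^{EL}_{n,\tilde\pi}\|_{TV}\xrightarrow{P}0\qquad\text{and}\qquad\|\Pi_n^\Theta-\Pi^{G}_{n,\tilde\pi}\|_{TV}\xrightarrow{P}0 .$$

*(ii) For every $\epsilon>0$ and every bounded measurable function $f$ of finitely many coordinates of the process,*

$$\Pi_n\big(|P_\eta f-Pf|+\|\Omega_\theta(\eta)-\Omega_\theta\|>\epsilon\big)\xrightarrow{P}0 .$$

Part (i) gives the blockwise BEL and the GMM quasi-posterior a justification of the kind proposed by Sueishi (2024). One prior serves for all sample sizes and all processes covered by the assumptions. Part (ii) shows that the posterior also learns the nuisance parameter. In addition, it lets us remove the determinant when a bound on it is known.

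**Corollary 6.1**

*Let the conditions of Theorem 6.1 hold, and suppose that $(\det\Omega_\theta)^{1/2}\le C_1$ for all $\theta$ and $n$. Multiply the prior (2.3) by $\min\{(\det\Omega_\theta(\eta))^{1/2},C_1\}$ and renormalize. Then the total variation distance between the resulting posterior of $\theta$ and $\Pi^{EL}_{n,\pi}$ tends to zero in probability.*

Under strong identification, the determinant has no effect in the limit.

**Assumption 6.1**

*(i) $P$ does not depend on $n$. There is an interior point $\theta_0$ of $\Theta$ such that $\mu_{\theta_0}=0$ and $\inf_{\|\theta-\theta_0\|>\epsilon}\|\mu_\theta\|>0$ for every $\epsilon>0$.*

*(ii) $\mu_\theta$ is differentiable at $\theta_0$ with Jacobian $G$ of rank $p$, and $\mathbb E\|m_\theta(X_t)-m_{\theta_0}(X_t)\|\to0$ as $\theta\to\theta_0$.*

*(iii) $\pi$ is continuous and positive at $\theta_0$, and $q>p$.*

Only the mean $\mu_\theta$ must be differentiable, so quantile restrictions are allowed.

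**Theorem 6.2**

*Let Assumption 2.1 hold with $s>0$, and let Assumptions 5.1 and 6.1 hold. Then*

$$\sup_B\Big|\Pi_n\big(\sqrt n(\theta-\theta_0)\in B\big)-N_{\Delta_n,I_0^{-1}}(B)\Big|\xrightarrow{P}0, \tag{6.1}$$

*where $B$ ranges over the Borel sets, $I_0=G'\Omega_{\theta_0}^{-1}G$, and $\Delta_n=-I_0^{-1}G'\Omega_{\theta_0}^{-1}Z_n(\theta_0)$. The same holds for $\Pi^{EL}_{n,\pi}$.*

The center $\Delta_n$ is the linear term of the optimally weighted GMM estimator of Hansen (1982), and $I_0^{-1}$ is its asymptotic variance. Consequently, equal-tailed credible intervals for the components of $\theta$ have correct asymptotic coverage under serial dependence of unknown form.

The next theorem shows that the tail of $h$ matters even when the data are independent.

**Theorem 6.3**

*Let $m_\theta(x)=x-\theta$, let $\pi$ be uniform on $\Theta=[-1,1]$, and let $H=N(0,1)$ and $a>1$. Let the $X_t$ be independent standard normal variables with sample mean $\bar X_n$. Suppose that $h(k)\asymp k^{s-1}\rho^k$ with $0<\rho<1$. Then (6.1) holds if and only if $s>0$. If $s<0$, then*

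$$\Pi_n(n|\theta-\bar X_n|>K_n)\xrightarrow{P}0\qquad\text{for every }K_n\to\infty .$$

For $s<0$, a single block absorbs almost the whole sample, and the posterior is far too concentrated. This is an instance of the condensation found in random allocation models (Janson 2012).

## 7 Conclusion

We constructed a fixed prior on stationary processes for the moment restriction model. For $s>0$, and under mixing, moment, and prior mass conditions, its posterior agrees asymptotically with the blockwise BEL up to a determinant in the prior. Under strong identification, it reproduces efficient time series GMM inference.

The results have two limitations. First, the prior is carried by discrete laws, as the ordinary Dirichlet process is. The blocks grow because the sample has no ties, and their length does not adapt to the strength of the dependence. Second, our moment and mixing conditions become stronger as $p$ and $l$ increase, and we do not claim that they are minimal.

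## A Appendix

**Proof of Proposition 2.1** We suppress $\theta$. Let $\kappa>l$ be the infimum in Assumption 2.1 (iii). Then

$$|\varphi_\beta(t)|=\exp\Big(-\frac12\int\log(1+(t'M)^2)\,d\beta\Big)\le(1+\epsilon^2\|t\|^2)^{-\kappa/2}.$$

Hence, $\gamma_\beta M$ has a continuous density that is bounded by $C$ and equals $g(\beta)$ at zero.

For positivity, choose $c>0$ with $(1-c)\kappa>l$. The vector $\gamma_\beta M$ is the sum of the independent vectors $\gamma_{\beta-c\nu}M$ and $\gamma_{c\nu}M$. The first has a bounded continuous density, so it suffices to show that the second has support $\mathbb R^l$.

By Assumption 2.1 (ii) and compactness of the unit sphere, the support of $M$ under $\nu$ contains finitely many points whose nonnegative combinations fill $\mathbb R^l$. Take small disjoint balls $B_i$ around them. The masses $\gamma_{c\nu}(M\in B_i)$ are independent gamma variables. The contribution from the rest of $\mathcal W$ is independent of them and is arbitrarily small with positive probability. This proves the claim about the support.

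Next, differentiation gives

$$\nabla\varphi_\beta=\mathrm i\int M(w)\varphi_{\beta+\delta_w}\,\beta(dw),\qquad\int\varphi_{\beta+\delta_w}\,\beta(dw)=\beta(\mathcal W)\varphi_\beta+t'\nabla\varphi_\beta .$$

Both $\|\nabla\varphi_\beta\|$ and $|t'\nabla\varphi_\beta|$ are bounded by multiples of $|\varphi_\beta|$. Integrating over $t$ by parts yields

$$\int M(w)g(\beta+\delta_w)\,\beta(dw)=0,\qquad\int g(\beta+\delta_w)\,\beta(dw)=(\beta(\mathcal W)-l)g(\beta). \tag{A.1}$$

The second identity shows that (2.2) is a probability measure. The first $N$ draws have law

$$\frac{g(\beta+\sum_{j\le N}\delta_{w_j})}{g(\beta)\prod_{j=0}^{N-1}(\beta(\mathcal W)-l+j)}\prod_{j=1}^N\Big(\beta+\sum_{i<j}\delta_{w_i}\Big)(dw_j). \tag{A.2}$$

The last product is the symmetric measure of the ordinary Pólya urn, so the draws are exchangeable. Formula (A.2) is measurable in $\theta$ and in the atoms of $\beta$, and hence so is $D_{\theta,\beta}$.

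Because $g$ is bounded, $\eta\Lambda$ and $\eta\|M\|$ have finite means. By the first identity in (A.1), the conditional mean of $\eta M$ given any number of draws is zero. The martingale convergence theorem gives $\eta M=0$ almost surely. □

**Proof of Theorem 4.1** Let $B\subset\mathcal X^n$ be a measurable set of samples without ties. By the construction of $P_\eta$,

$$(\eta\Lambda)P_\eta(B)=\sum_{N=1}^n\int\chi_B(w_1,\dots,w_N)\prod_{j=1}^N\eta(dw_j).$$

Here $\chi_B$ counts the starting positions in $w_1$ from which $n$ consecutive entries of the concatenation end in $w_N$ and form a point of $B$. The factor $\eta\Lambda$ on the left is supplied by the prior. With $\beta=\nu+\sum_j\delta_{w_j}$, formula (A.2) gives

$$g_\theta(\nu)D_{\theta,\nu}(d\eta)\prod_j\eta(dw_j)=a^{-N}c_N\,g_\theta(\beta)D_{\theta,\beta}(d\eta)\prod_j\Big(\nu+\sum_{i<j}\delta_{w_i}\Big)(dw_j).$$

In the expansion of the last product, each block is either drawn from $\nu$ or copied from an earlier block. Interior blocks are fully observed, and each end block has at least one observed entry. A copy that involves an interior block therefore produces a tie.

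Only two terms remain. Either all blocks are drawn from $\nu$, or $w_N$ is a copy of $w_1$ and the others are drawn from $\nu$. In the second case, the observed prefix and suffix cannot overlap. These are the open and closed configurations, with the stated weights. In both, the observed and unobserved entries are independent with law $H$. On samples without ties, the joint law of the sample and $(\theta,\eta)$ is thus proportional to $H^n$ times the right side of (4.1). □

For the next proof, put $u_k=\rho^{-k}h(k)\asymp k^{s-1}$, and let $u^{*N}$ be its $N$-fold convolution. From now on, all configuration weights are divided by $\rho^n$. For every $s$,

$$c_N\le C^N/N!,\qquad h(k+v)/h(k)\le C(1+v)^{|s-1|}\rho^v. \tag{A.3}$$

In particular, given the partition and the type, each moment of the number of unobserved entries is uniformly bounded.

**Proof of Theorem 4.2** Let $\omega(\tau)=c_N\prod_ju_{k_j}$. For $s>0$, we have $u_{k+k'}/(u_ku_{k'})\le Cn$ when $k+k'\le n$. By (A.3), the total weight of the configurations with partition $\tau$ therefore lies between $\omega(\tau)$ and $Cn\,\omega(\tau)$. It suffices to prove the theorem for the law proportional to $\omega$.

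For $0<x\le1$, we have $\sum_ku_ke^{-kx}\le Cx^{-s}$. Taking $x=N/n$ gives

$$c_Nu^{*N}(n)\le c_Ne^N\{C(n/N)^s\}^N\le(Cn^s/N^{s+1})^N .$$

This is at most $2^{-N}$ when $N>C'n^{s/(s+1)}$, for a large constant $C'$. The partition with one block has weight at least $c/n$. This proves the bound on $N$.

Now fix an integer $J\ge2$. Counting the splittings of $k$ into $J$ parts of size at least $k/(2J)$ gives $u^{*J}(k)\ge ck^{(J-1)s}u_k$ for large $k$. Also, $c_{N+J-1}\ge cN^{-(J-1)}c_N$. The constants may depend on $J$.

Suppose that $\tau$ has $N\le C'n^{s/(s+1)}$ and a segment longer than $n^{1/(s+1)+\epsilon}$. Split the first such segment into $J$ parts in all possible ways. The resulting partitions have total weight at least $cn^{s\epsilon(J-1)}\omega(\tau)$. Each partition arises in this way from at most $n$ choices of $\tau$. Hence, the set of such $\tau$ has probability at most $Cn^{1-s\epsilon(J-1)}$. Because $J$ is arbitrary, the theorem follows. □

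We use two inequalities for mixing sequences. Under Assumption 5.1, we have $A(1-2/r)>1$. The covariance inequality of Davydov (1968) then gives, for some $\epsilon_1\in(0,1)$,

$$\|\operatorname{Cov}(m_\theta(X_0),m_\theta(X_k))\|\le C\alpha(k)^{1-2/r}\le Ck^{-1-\epsilon_1}. \tag{A.4}$$

Theorem 4.1 of Shao and Yu (1996) applies to centered variables with bounded $r$th moments when $2<q<r$ and $\alpha(k)\le Ck^{-A}$ with $A>qr/(2(r-q))$. It gives

$$\mathbb E\Big\|\sum_{t=1}^k(m_\theta(X_t)-\mu_\theta)\Big\|^q\le Ck^{q/2}, \tag{A.5}$$

where $C$ depends only on $l$ and the constants in those conditions.

We abbreviate $Y_j=Y_j(\theta)$, $Z=Z_n(\theta)$, and $b=b_n(\theta)$. Because $b\le C\sqrt n$, we have $n^{-q/2}\le C(1+b)^{-q}$. For a $\delta$-regular partition, put

$$T=\Big(\sum_j\|Y_j\|^2\Big)^{1/2},\qquad\Psi=\min\big\{1,\ (T/\|Z\|)^{q/\delta}+\|Z\|^{-q}\big\},$$

with $\Psi=1$ if $Z=0$.

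**Lemma A.1**

*Under Assumption 5.1, the following statements hold uniformly over $\theta$ and over nonrandom $\delta$-regular partitions.*

*(i) If $b\le K$ for a fixed $K$, then $Z=O_P(1)$, $\max_j\|Y_j\|=o_P(1)$, and $\sum_jY_jY_j'=\Omega_\theta+o_P(1)$.*

*(ii) $\mathbb E\Psi\le C(1+b)^{-q}$.*

*(iii) There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le Cn^{-(l+q)/2}$ on which $\{2,\dots,N-1\}$ contains $2l+2$ disjoint sets $\mathcal J$, each satisfying $\sum_{j\in\mathcal J}Y_jY_j'\ge cI$.*

**Proof** Let $\tilde Y_j=Y_j-k_j\mu_\theta/\sqrt n$, and define $\tilde Z$ and $\tilde T$ from the $\tilde Y_j$. By (A.5) and Minkowski's inequality,

$$\mathbb E\|\tilde Y_j\|^q\le C(k_j/n)^{q/2},\qquad\mathbb E\|\tilde Z\|^q+\mathbb E\tilde T^q\le C. \tag{A.6}$$

Regularity gives

$$\sum_j\|Y_j-\tilde Y_j\|^2=b^2\sum_j(k_j/n)^2\le b^2n^{-\delta}. \tag{A.7}$$

We first show that there is $\epsilon_2>0$ such that, for every nonrandom set $\mathcal J$ of segments with total length $n'$,

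$$\mathbb E\Big\|\sum_{j\in\mathcal J}\tilde Y_j\tilde Y_j'-\frac{n'}n\Omega_\theta\Big\|\le Cn^{-\epsilon_2}. \tag{A.8}$$

By (A.4), the bias is at most $Cn^{-1}\sum_jk_j^{1-\epsilon_1}\le C(N/n)^{\epsilon_1}$.

For the fluctuation, divide time into windows of length $L=\lceil n^{1-\delta}\rceil$. Let $V_i$ be the sum of $\tilde Y_j\tilde Y_j'$ over the segments in $\mathcal J$ that start in window $i$. Then $\mathbb E\|V_i\|^{q/2}\le C(L/n)^{q/2}$. If $|i-i'|\ge3$, the observations entering $V_i$ and $V_{i'}$ are at least $L$ apart.

Replace $V_i$ by zero when $\|V_i\|>n^{\delta/4}L/n$. The total error has mean at most $Cn^{-\delta(q-2)/8}$. Each entry of the truncated sum has variance at most $Cn^{\delta/2}(L/n+\alpha(L))\le Cn^{-\delta/2}$. This proves (A.8).

Part (i) follows from (A.6)–(A.8), because $\sum_j(k_j/n)^{q/2}\to0$.

For (ii), we may assume $b\ge1$. The event $\|\tilde Z\|>b/2$ has probability at most $Cb^{-q}$. Outside it, $\|Z\|\ge b/2$ and $T/\|Z\|\le2\tilde T/b+2n^{-\delta/2}$. Hence, $\Psi\le C\{(1+\tilde T^q)b^{-q}+n^{-q/2}\}$ there, and (ii) follows from (A.6).

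For (iii), fix an integer $J>2l+1$. Take $J$ time intervals of length about $n/(2J)$, separated from each other and from the ends of the sample by at least $n/(5J)$. Let $\mathcal J_i$ consist of the segments contained in interval $i$. Their total length is $n/(2J)+o(n)$.

For any vector $e$, minimize $\sum_{\mathcal J_i}(e'\tilde Y_j+xk_j)^2$ over $x\in\mathbb R$. This shows that

$$\sum_{\mathcal J_i}Y_jY_j'\ge\sum_{\mathcal J_i}\tilde Y_j\tilde Y_j'-yy',\qquad y=\frac{\sum_{\mathcal J_i}k_j\tilde Y_j}{(\sum_{\mathcal J_i}k_j^2)^{1/2}}.$$

By (A.4), $\mathbb E\|y\|^2\le C\max_jk_j/n\le Cn^{-\delta}$. Together with (A.8), this shows that the bound $\sum_{\mathcal J_i}Y_jY_j'\ge(c/J)I$ fails with probability $O(n^{-\epsilon_3})$, where $\epsilon_3=\min\{\epsilon_2,\delta\}$.

If fewer than $2l+2$ intervals satisfy the bound, then some $J-2l-1$ of them fail. By the definition of strong mixing, this has probability $O(n^{-\epsilon_3(J-2l-1)}+n^{-A})$. Taking $J$ large proves (iii). □

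**Lemma A.2**

*Let Assumptions 5.1 and 5.2 hold. Suppose that nonnegative jointly measurable random functions $e_n(\theta)$ satisfy*

$$\sup_{\theta:\,b_n(\theta)\le K}\mathbb Ee_n(\theta)\to0\ \text{ for every }K,\qquad\mathbb Ee_n(\theta)\le C(1+b_n(\theta))^{-q}. \tag{A.9}$$

*Then $\int e_n\pi\,d\theta\big/\int e^{-Q_n/2}\pi\,d\theta\xrightarrow{P}0$.*

**Proof** Because $d<q$, (A.9) implies $\sup_\theta(1+b_n)^d\,\mathbb Ee_n\to0$. Let $B_n=\{b_n\le C\}$ be the set in Assumption 5.2, and let $\pi(B_n)$ be its prior mass. The numerator has mean $o(\pi(B_n))$. By Jensen's inequality, the denominator is at least

$$\pi(B_n)\exp\Big(-\frac1{2\pi(B_n)}\int_{B_n}Q_n\pi\,d\theta\Big).$$

The exponent is $O_P(1)$, because $\mathbb EQ_n\le C$ on $B_n$. □

We combine this lemma with the inequality

$$\Big\|\frac{f_1}{\int f_1}-\frac{f_2}{\int f_2}\Big\|_1\le\frac{2\|f_1-f_2\|_1}{\int f_2}$$

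for nonnegative functions. We also use $\det\Omega_\theta\asymp1$ and $e^{-Q_n/2}\le C\Psi$, which follow from (A.4) and Assumption 5.1 (iv).

**Proof of Theorem 5.1** We verify (A.9) for $e_n=|R_n-e^{-Q_n/2}|$. If $1+\lambda'Y_j>0$ for all $j$, the inequality between arithmetic and geometric means gives

$$R_n\le\prod_j(1+\lambda'Y_j)^{-1}. \tag{A.10}$$

Take $\lambda=Z/(2T\|Z\|)$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives

$$R_n\le\min\{1,\exp(1/4-\|Z\|/(2T))\}\le C\Psi .$$

Lemma A.1 (ii) now yields the second condition in (A.9).

If $b\le K$, Lemma A.1 (i) gives

$$\sum_j\log(1+\lambda'Y_j)=\lambda'Z-\tfrac12\lambda'\Omega_\theta\lambda+o_P(1)$$

uniformly over bounded sets of $\lambda$. By concavity, with probability tending to one the left side has an interior maximizer, and its maximum is $Q_n/2+o_P(1)$. At the maximizer, the weights $p_j=1/\{N(1+\lambda'Y_j)\}$ are feasible and give equality in (A.10). Hence, $e_n=o_P(1)$ uniformly. Because $e_n\le1$, the first condition in (A.9) follows. Lemma A.2 completes the proof for both $\pi$ and $\tilde\pi$. □

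**Lemma A.3**

*Let Assumptions 2.1 and 5.1 hold. Fix a $\delta$-regular partition and a type of configuration, and let probabilities refer to the data and the unobserved entries. Put $\ell(\beta)=n^{l/2}g_\theta(\beta)$. The following statements hold uniformly over $\theta$, the partition, and the type.*

*(i) On $\mathcal G$, we have $\ell(\beta)\le C$ whenever $\beta$ is $\beta_n$ plus zero or more unit point masses. Moreover, $\mathbb E[\ell(\beta_n)1_{\mathcal G^c}]\le Cn^{-q/2}$.*

*(ii) $\mathbb E\ell(\beta_n)\le C(1+b)^{-q}$.*

*(iii) If $b\le K$, then $\mathbb E\max_\beta|\ell(\beta)-\phi_{\Omega_\theta}(Z)|\to0$. The maximum is over the measures obtained by adding to $\beta_n$ at most two unit masses at points of $\{W_1,\dots,W_N\}$.*

**Proof** Condition on the data and the unobserved entries. Write $\gamma_{\beta_n}=\gamma_\nu+\sum_j\xi_j\delta_{W_j}$ with independent standard exponential $\xi_j$. Then $\ell(\beta_n)$ is the density at zero of

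$$n^{-1/2}\gamma_{\beta_n}M_\theta=Z+S+S_0,\qquad S=\sum_{1<j<N}(\xi_j-1)Y_j .$$

The remainder $S_0$ is independent of the $\xi_j$ with $1<j<N$. For both types of configuration,

$$\|S_0\|\le2(1+\xi_1+\xi_N)\max_j\|Y_j\|+n^{-1/2}\big\{(\xi_1+\xi_N)U+\gamma_\nu\|M_\theta\|\big\}, \tag{A.11}$$

where $U$ is one plus the sum of $\|m_\theta\|$ over the unobserved entries. The variable $U$ is independent of the data, and $\mathbb EU^q\le C$ by (A.3). Factoring out the total mass of $\gamma_\nu$ and applying Jensen's inequality gives $\mathbb E(\gamma_\nu\|M_\theta\|)^q\le C\nu\|M_\theta\|^q\le C$.

For each set $\mathcal J$ in Lemma A.1 (iii), the characteristic function of $\sum_{\mathcal J}\xi_jY_j$ has modulus

$$\prod_{j\in\mathcal J}(1+(t'Y_j)^2)^{-1/2}\le(1+c\|t\|^2)^{-1/2}. \tag{A.12}$$

Any sum of independent terms that includes $l+1$ of these sets therefore has a continuous density bounded by $C$. This proves the first statement in (i). The second follows from $\ell\le Cn^{l/2}$ and the bound on $\Pr(\mathcal G^c)$.

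On $\mathcal G$, write $S+S_0=S_1+S_2$, where $S_1$ and $S_2$ are independent and each includes $l+1$ of the sets. If they sum to $-Z$, one of them has norm at least $\|Z\|/2$. Splitting the convolution integral accordingly gives

$$\ell(\beta_n)\le C\sum_{i=1}^2\Pr(\|S_i\|\ge\|Z\|/2),$$

where the probabilities are conditional. By the Marcinkiewicz–Zygmund inequality, every subsum of $S$ has a moment of order $q/\delta$ bounded by $CT^{q/\delta}$. Markov's inequality and (A.11) thus give $\ell(\beta_n)\le CU^q\Psi$ on $\mathcal G$. Part (ii) follows from (i) and Lemma A.1 (ii).

For (iii), take any sequence of parameters and partitions with $b\le K$. Let $\psi$ be the conditional characteristic function of $S+S_0$. By Lemma A.1 (i) and (A.11),

$$\psi(t)=\prod_{1<j<N}\frac{e^{-\mathrm it'Y_j}}{1-\mathrm it'Y_j}+o_P(1)=e^{-t'\Omega_\theta t/2}+o_P(1)$$

for each $t$. Adding a mass at $W_j$ multiplies $\psi$ by $(1-\mathrm it'M_\theta(W_j)/\sqrt n)^{-1}$. This factor has modulus at most one and tends to one in probability, uniformly in $j$. On $\mathcal G$, (A.12) provides an integrable bound, so Fourier inversion and dominated convergence apply. The event $\mathcal G^c$ contributes $O(n^{-q/2})$. □

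**Proof of Theorem 6.1** Choose $0<\delta<\min\{s,1\}/(s+1)$. By Theorem 4.2 and the bound $g_\theta\le C$, the partitions that are not $\delta$-regular contribute $O(n^{-q/2})$ to $n^{l/2}L_n(\theta)$. The partition is independent of the data under $P^*$, so we can average Lemma A.3 over the remaining partitions. It follows that

$$e_n(\theta)=|n^{l/2}L_n(\theta)-\phi_{\Omega_\theta}(Z_n(\theta))|$$

satisfies (A.9). Lemma A.2 and Theorem 5.1 prove (i).

For (ii), let $\mathcal N_\theta$ be the set of $\eta$ for which the inequality in the statement holds. We apply Lemma A.2 to

$$e_n(\theta)=\mathbb E^*[\ell(\beta_n)D_{\theta,\beta_n}(\mathcal N_\theta)].$$

The second condition in (A.9) holds because $e_n\le n^{l/2}L_n$. By Lemma A.3 (i), the first holds if $D_{\theta,\beta_n}(\mathcal N_\theta)=o_P(1)$ along every sequence of regular partitions and parameters with $b\le K$. Fix such a sequence.

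Put $\mathcal S=\{W_1,\dots,W_N\}$. Because $1/\phi_{\Omega_\theta}(Z)=O_P(1)$, Lemma A.3 shows that the ratios

$$g_\theta(\beta_n+\delta_w)/g_\theta(\beta_n),\qquad g_\theta(\beta_n+\delta_w+\delta_{w'})/g_\theta(\beta_n)$$

are $O_P(1)$ uniformly over all blocks and $1+o_P(1)$ uniformly over $w,w'\in\mathcal S$.

Let $F\ge0$ be a function of a block such that

$$\nu F=O(1),\qquad\bar F=n^{-1}\sum_jF(W_j)=O_P(1),\qquad\max_jF(W_j)=o_P(n).$$

We compute moments under $D_{\theta,\beta_n}$ from (A.2) with one and two draws, using $\nu(\mathcal S)=0$ and $N\ge n^\delta$. The variable $(N/n)\eta(F1_{\mathcal S})$ has mean $\bar F+o_P(1)$ and second moment

$$\bar F^2+n^{-2}\sum_jF(W_j)^2+o_P(1)=\bar F^2+o_P(1).$$

The variable $(N/n)\eta(F1_{\mathcal S^c})$ has mean $O_P(1/n)$. Therefore, when $\eta$ is drawn from $D_{\theta,\beta_n}$,

$$(N/n)\,\eta F=\bar F+o_P(1). \tag{A.13}$$

Taking $F=\Lambda$ gives $(N/n)\eta\Lambda=1+o_P(1)$. Taking $F=(e'M_\theta)^2$ and using Lemma A.1 (i) gives $\Omega_\theta(\eta)=\Omega_\theta+o_P(1)$.

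Finally, suppose that $f$ depends on $J$ consecutive coordinates. Let $F(w)$ be the absolute value of the sum of $f-Pf$ over all windows of length $J$ inside $w$. At most $J-1$ windows start in a block and end outside it. Hence,

$$|P_\eta f-Pf|\le(\eta F+2J\|f\|_\infty)/\eta\Lambda .$$

Mixing gives $\mathbb EF(W_j)\le C\sqrt{k_j}$ for interior blocks, and the end blocks have length $o_P(n)$. Thus, $\bar F=O_P(\sqrt{N/n})+o_P(1)=o_P(1)$. By (A.13) and $N/n\to0$, we obtain $P_\eta f-Pf=o_P(1)$. □

**Proof of Corollary 6.1** The new posterior is $\Pi_n$ reweighted by a bounded function. By Theorem 6.1 (ii), the $L_1(\Pi_n)$ distance between this function and $(\det\Omega_\theta)^{1/2}$ is $o_P(1)$. The latter function is bounded above and away from zero, and reweighting $\Pi^{EL}_{n,\tilde\pi}$ by it gives $\Pi^{EL}_{n,\pi}$. The result follows from Theorem 6.1 (i). □

**Proof of Theorem 6.2** On a neighborhood of $\theta_0$, we have $\|\mu_\theta\|\asymp\|\theta-\theta_0\|$ and $\pi\asymp1$. Outside it, $b_n\ge c\sqrt n$. Hence, Assumption 5.2 holds for $p<d<q$. By Theorems 5.1 and 6.1, it suffices to prove (6.1) for $\Pi^G_{n,\pi}$ and $\Pi^G_{n,\tilde\pi}$.

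Assumptions 5.1 (ii) and 6.1 (ii) imply that $m_\theta\to m_{\theta_0}$ in $L_2$. By (A.4) and dominated convergence, $\Omega_\theta\to\Omega_{\theta_0}$. In the same way, the sum of the norms of the autocovariances of $m_\theta-m_{\theta_0}$ tends to zero. Thus, for each $\zeta\in\mathbb R^p$,

$$Z_n(\theta_0+\zeta/\sqrt n)=Z_n(\theta_0)+G\zeta+o_P(1).$$

It follows that $(\pi e^{-Q_n/2})(\theta_0+\zeta/\sqrt n)$ differs by $o_P(1)$ from

$$\pi(\theta_0)\exp\Big(-\tfrac12(Z_n(\theta_0)+G\zeta)'\Omega_{\theta_0}^{-1}(Z_n(\theta_0)+G\zeta)\Big). \tag{A.14}$$

Inside the neighborhood, both functions are bounded and have means at most $C(1+\|\zeta\|)^{-q}$. Outside it, their integrals over $\zeta$ have means $O(n^{(p-q)/2})$. By dominated convergence, their $L_1(d\zeta)$ distance is $o_P(1)$.

The function (A.14) is proportional to the $N(\Delta_n,I_0^{-1})$ density, and its integral is bounded away from zero in probability. This proves the claim for $\pi$. The same argument applies to $\tilde\pi$, which is also continuous and positive at $\theta_0$. □

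**Proof of Theorem 6.3** Assumptions 2.1, 5.1, and 6.1 hold with $l=1$, $I_0=1$, and $\Delta_n=\sqrt n\bar X_n$. Theorem 6.2 covers $s>0$, so let $s\le0$.

*Step 1: A representation of the posterior.* Extend $P^*$ to include $\gamma=\gamma_\nu+\sum_j\xi_j\delta_{W_j}$. Put

$$\vartheta=\gamma M_0/\gamma\Lambda,\qquad V=n/\gamma\Lambda ,$$

so that $\gamma M_\theta=(\vartheta-\theta)\gamma\Lambda$. Integrate $(2\epsilon)^{-1}P^*(|\gamma M_\theta|\le\epsilon)$ against a continuous function of $\theta$ supported in $\Theta$, and let $\epsilon\to0$. Dominated convergence gives

$$\Pi_n^\Theta(B)=\frac{\mathbb E^*[V1\{\vartheta\in B\}]}{\mathbb E^*[V1\{\vartheta\in\Theta\}]},\qquad B\subset\Theta. \tag{A.15}$$

The law of $V$ does not depend on the data.

For a closed configuration, write $k=k_1+k_N$. Suppose that nonnegative numbers $p_j$ sum to one. By convexity, $\mathbb E[(x+\sum_jp_j\xi_j)^{-1}]\le\mathbb E[(x+\xi_1)^{-1}]\le\log(1+1/x)$ for $x>0$. Both $1/\gamma_\nu(\mathcal W)$ and, for $N\ge2$, $1/(\xi_1+\xi_N)$ have finite means. Given the configuration, we therefore have the following bounds.

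* In all cases, the mean of $V$ is at most $C\log n$.
* For a closed configuration with $k\le n/2$, the mean of $V$ is at most $C\log(n/k)$.
* For a closed configuration with $k>n/2$, we have $V\le2/(\xi_1+\xi_N)$.

Define

$$z_j=\sum_{N\ge0}c_{N+2}u^{*N}(j),\qquad y_n=\sum_{N\ge1}c_Nu^{*N}(n).$$

By (A.3), the open configurations have total weight of order $y_n$. The closed configurations with a given $k\in\{2,\dots,n\}$ have total weight of order $k^sz_{n-k}$.

*Step 2: The case $s<0$.* The sequence $u_k$ is summable. One of $N$ parts that sum to $j$ is at least $j/N$, so $u^{*N}(j)\le C^NN^{2-s}j^{s-1}$. Hence, $y_j+z_j\le Cj^{s-1}$ for $j\ge1$.

The closed configurations with $k=n$ have weight of order $n^s$. The open configurations and the closed configurations with $k\le n/2$ therefore have total probability at most $Cn^{-1}\sum_{k\le n}k^s=o(1/\log n)$. For the remaining configurations, $n-k$ equals $j\ge1$ with probability at most $Cj^{s-1}$. Thus, $n-k$ is tight, and $V$ is uniformly integrable by Step 1.

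The residuals $X_t-\bar X_n$ sum to zero. With probability tending to one, the block $W_1=W_N$ contains all but $O_P(1)$ of the observations, together with $O_P(1)$ unobserved entries. Hence, jointly over the data and $P^*$,

$$n(\vartheta-\bar X_n)=V\,\gamma M_{\bar X_n}=O_P(1).$$

Jensen's inequality gives $\mathbb E^*V\ge n/\mathbb E^*[\gamma\Lambda]\ge c$. By uniform integrability, the denominator of (A.15) is at least $c-o_P(1)$, and the numerator for $B=\{n|\theta-\bar X_n|>K_n\}$ is $o_P(1)$. This proves the last assertion of the theorem and rules out (6.1).

*Step 3: The case $s=0$.* Now $ku_k\asymp1$ and $Nc_{N+2}\asymp c_{N+1}$ for $N\ge1$. The identity

$$j\,u^{*N}(j)=N\sum_{k=1}^jku_k\,u^{*(N-1)}(j-k)$$

gives $jz_j\asymp\sum_{i<j}z_i$. The partial sums thus grow by a factor of at most $1+C/j$ at step $j$. Consequently, $z_j\asymp z_n$ for $n/2\le j\le n$, and the closed configurations have total weight of order $nz_n\ge c$.

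In $y_n$, the terms with $N\le n^{1/4}$ sum to at most $Cn^{1/2}z_n$. The other terms sum to at most $\sum_{N>n^{1/4}}(C\log n)^N/N!=o(1/n)$. Hence, the open configurations have probability $O(n^{-1/2})$, and each value $2\le k\le n/2$ has probability of order $1/n$. Step 1 now gives $\mathbb E^*V\le C$.

Let $\mathcal E$ be the event that the following conditions all hold:

* the configuration is closed, with $v=0$ and $n/20\le k\le n/10$;
* $600\le\xi_1+\xi_N\le601$;
* the interior blocks and $\gamma_\nu$ together contribute at most $3n$ to $\gamma\Lambda$.

This event does not involve the data. The preceding estimates and Markov's inequality give $P^*(\mathcal E)\ge c$.

On $\mathcal E$, we have $V\ge c$ and $\vartheta=\sum_tp_tX_t+\gamma_\nu M_0/\gamma\Lambda$. The coefficients $p_t$ are independent of the data, and $p_t\ge0.9/k$ for the $k$ observations in $W_1$. Given everything except the data, $\sqrt n(\vartheta-\bar X_n)$ is therefore normal with variance at least

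$$nk(0.9/k-1/n)^2\ge6.4 .$$

Also, $\sum_tp_t^2=O_P(1/n)$ on $\mathcal E$, so the probability of $\mathcal E\cap\{\vartheta\notin\Theta\}$ tends to zero. By (A.15), for every $K>0$,

$$\liminf_{n\to\infty}\mathbb E\,\Pi_n(\sqrt n|\theta-\bar X_n|>K)\ge c\Pr(|N(0,1)|>K/2),$$

where $c$ does not depend on $K$. If (6.1) held, the left side would equal $\Pr(|N(0,1)|>K)$. This is impossible for large $K$. □
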